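# Relaxed neurons cannot be trained away

Claude

*Autonomous unpublished manuscript*

**Abstract**

Certified defences relax every ReLU neuron whose input can vanish within the perturbation set. These *unstable* neurons have been blamed for poor generalisation, and several training methods try to remove them. We ask how many of them a classification problem needs when the network may have any size and depth. First, we show that for isoperimetric classes, a network with $U$ unstable neurons on average can be replaced by a network with $2U+2$ neurons in total, at a smaller perturbation budget. For budgets on the scale of the noise, we determine the trade-off between size and instability up to a constant factor. Next, we count the unstable neurons needed on concentric spheres in dimension $d$, when the budget is a fraction $\rho$ of the largest possible one. For nearby spheres and $\rho^2<2/\pi$, the answer is asymptotically $\frac{\pi}{2}\rho^2d$, and one hidden layer attains it. Finally, we show that perturbations orthogonal to the signal already force $\Omega(d)$ unstable neurons, whereas signal-directed perturbations force only a bounded number.

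## 1 Introduction

Certified defences such as the convex outer adversarial polytope (COAP) [22] bound the input of each neuron over a perturbation set $\mathcal B_\epsilon(x)$. If the bounds enclose zero, the ReLU is replaced by a convex set. De Bartolomeis, Clarysse, Yang and Sanyal [9] found that such defences generalise worse than adversarial training. They proposed two causes: many relaxed neurons, and perturbations aligned with the signal. Their evidence for the first is that COAP relaxes far more neurons on concentric spheres than on linearly separable data, which they attribute to the shape of the decision boundary.

This raises a question about the data itself: *how many neurons must be relaxed, in the best possible network?* Lower bounds on network size do not answer it. A very large network could use different neurons in different regions, so that each input is close to only a few kinks.

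To formalise the question, a *network of size $N$* consists of pre-activations $h_1,\dots,h_N$ and an output $f=h_{N+1}$, where

$$h_j(x)=w_j^\top x+b_j+\sum_{i<j}c_{ji}\,\mathrm{ReLU}(h_i(x)).$$

Depth, weights and skip connections are unrestricted. Unless stated otherwise, $\mathcal B_\epsilon(x)$ is the closed $\ell_2$-ball of radius $\epsilon$ around $x$. Neuron $j$ is *unstable* at $x$ if $h_j$ vanishes somewhere on $\mathcal B_\epsilon(x)$. We study the instability and the robust error,

$$\mathbf U_\epsilon(f):=\mathbb E_x\,\#\{j\le N: 0\in h_j(\mathcal B_\epsilon(x))\},\qquad \mathbf R_\epsilon(f):=\mathbb P_{(x,y)}[\exists z\in\mathcal B_\epsilon(x): yf(z)\le0].$$

Any valid bounds $[\ell_j,u_j]$ for an unstable neuron contain zero. Hence a lower bound on $\mathbf U_\epsilon$ applies to every method of computing them. As in [9, 10], we count a neuron also when zero is an endpoint of its range. For almost every choice of biases this convention does not affect $\mathbf U_\epsilon$.

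We prove the following results.

- In Section 2, we show that on isoperimetric data, a network with few unstable neurons is essentially a small network. For a fixed ratio $\lambda$ of budget to noise level, a classifier that needs $M$ neurons needs $\Omega(e^{\lambda\sqrt{2\log M}})$ unstable ones, and this is optimal.
- In Section 3, we determine the least instability on concentric spheres. For budgets up to a fraction $\sqrt{2/\pi}$ of the largest one, our bounds match within a factor $1.24$ for all radii, and asymptotically for nearby spheres. They also match to leading order as the budget approaches its largest value.
- In Section 4, we compare the two proposed causes. On the spheres, the need for unstable neurons comes from directions that carry no signal.

### 1.1 Related work

**Unstable neurons** Mixed-integer verifiers use one binary variable per unstable neuron [20], and regularisers have been designed to make such neurons rare [8, 23]. A follow-up to [9] relates their number experimentally to budget, margin and alignment [10]. Hanin and Rolnick [12] study the distance to the nearest kink in random networks. Serra et al. [18] compress networks by linearising neurons that are stable on the whole domain. We use the same operation, but assume only stability on small balls, on average. We know of no earlier lower bound on the instability that a task forces on networks of unrestricted size. Barriers for convex relaxations [1, 16, 17] concern a different quantity, the tightness of the bounds.

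**Size of robust networks** Gilmer et al. [11] applied isoperimetry to the error set of a classifier on concentric spheres. We apply it to each neuron. Lower bounds on the size of robust models appear in [3, 5, 15, 19]. The closest result is due to Khoury and Hadfield-Menell [13], who show that a near-optimally robust boundary between concentric spheres needs exponentially many linear regions. Taking logarithms gives a bound of the same nature as Theorem 3.1(c), but on the total size of networks that are robust everywhere. Our bounds count only unstable neurons, cover every relative budget, and require robustness on only a constant fraction of each class.

**One-bit measurements** The factor $\pi/2$ is the classical price of observing a Gaussian through its sign. Kipnis and Duchi [14] show that adaptivity does not remove it in mean estimation. We use the same scalar inequality, treating the signs of the neurons as adaptive measurements of the input.

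## 2 General distributions: stable networks are small

**Data model** Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density, and let $A^\tau=\{x:\operatorname{dist}(x,A)\le\tau\}$. A probability measure $\mu$ is *$\sigma$-isoperimetric* if, for all Borel sets $A$, all $a\in\mathbb R$ and all $\tau>0$,

$$\mu(A)\ge\Phi(a)\implies\mu(A^\tau)\ge\Phi(a+\tau/\sigma).$$

This covers the classes of both synthetic distributions in [9]. For a sphere of radius $R$ in $\mathbb R^d$, one can take $\sigma=R/\sqrt{d-2}$ (Appendix C).

To *linearise* neuron $j$ with sign $s$ means to replace $\mathrm{ReLU}(h_j)$ by $h_j$ if $s=+1$, and by $0$ if $s=-1$. The neuron is then absorbed into the later weights, so the size drops by one.

**Theorem 2.1.** *Let $\mu$ be $\sigma$-isoperimetric on $\mathbb R^d$, or on a sphere with geodesic distance and geodesic balls. Let $\mathbf U_\epsilon(f)\le U$ under $\mu$. For $0<\tau\le\epsilon$, put $\lambda=\tau/\sigma$ and $W(t)=\Phi(\lambda-t)-\Phi(-t)$. Then for every $t\ge\lambda/2$ there are a set $E$ of at most $U/W(t)$ neurons and signs $(s_j)_{j\notin E}$ such that*

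$$\mathbb P_{x\sim\mu}\big[s_jh_j>0\text{ on }\mathcal B_{\epsilon-\tau}(x)\text{ for all }j\notin E\big]\ge1-\frac{U\,\Phi(-t)}{W(t)}.$$

On this event, linearising all neurons outside $E$ leaves $f$ unchanged on $\mathcal B_{\epsilon-\tau}(x)$. The size of $f$ appears nowhere in the bound. The reason is that a neuron which rarely takes its minority sign is much more often *close* to taking it. The error caused by linearising it is therefore a small multiple of its contribution to $U$.

**Corollary 2.2.** *Consider two equally likely $\sigma$-isoperimetric classes in $\mathbb R^d$. Let $\mathbf U_\epsilon(f)\le U$ with $U\ge1$, let $0<\delta\le1/2$, and assume that $\tau:=\sigma\sqrt{8\log(U/\delta)}\le\epsilon$. Then some network $\tilde f$ of size at most $2U+2$ satisfies*

$$\mathbf R_{\epsilon-\tau}(\tilde f)\le\mathbf R_\epsilon(f)+\delta.$$

Thus, when $\tau$ is small compared with the budget, overparameterisation gains at most a factor of about two.

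**Budgets on the scale of the noise** If $\epsilon/\sigma$ is fixed, a network can have far fewer unstable neurons than it needs in total. The next result determines how many fewer. Call $f$ *$(M,\delta)$-hard* for $\mu$ if $\mu(\mathbf 1\{\tilde f>0\}\ne\mathbf 1\{f>0\})>\delta$ for every network $\tilde f$ of size less than $M$.

**Theorem 2.3.** *Fix $\lambda=\epsilon/\sigma>0$ and $0<\delta<1/2$. Let $U^\star(M)$ be the infimum of $\mathbf U_\epsilon(f)$ over all $d$, all $\sigma$-isoperimetric $\mu$ on $\mathbb R^d$ and all $(M,\delta)$-hard $f$. As $M\to\infty$,*

$$\delta-o(1)\le\frac{U^\star(M)}{\exp\big(\lambda\sqrt{2\log M}-\lambda^2/2\big)}\le\log2+o(1).$$

The proofs are in Appendix A.

## 3 Concentric spheres: counting the unstable neurons

**Data and threat model** Fix $0<r<R$. The label $y\in\{\pm1\}$ is uniform. The input is uniform on the centred sphere of radius $R$ if $y=+1$, and of radius $r$ otherwise. We write

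$$\epsilon=\rho\,\frac{R-r}{2},\qquad0<\rho<1,$$

so that thresholding the norm has zero robust error. We let $d\to\infty$ and define two constants.

- $\overline\kappa$ is the infimum of all $\kappa>0$ for which there are networks $f_d$, for all large $d$, with $\mathbf U_\epsilon(f_d)\le\kappa d$ and $\mathbf R_\epsilon(f_d)\to0$.
- $\underline\kappa$ is the infimum of all $\kappa>0$ for which there are networks $f_d$, for infinitely many $d$, with $\mathbf U_\epsilon(f_d)\le\kappa d$ and with the robust accuracy of each class bounded away from zero.

Clearly $\underline\kappa\le\overline\kappa$. Our main result bounds both.

**Theorem 3.1.**

*(a) For all radii, $\underline\kappa\ge\frac14\big(1+\sqrt{\pi/2}\big)^2\rho^2>1.269\,\rho^2$. If $\rho^2<2/\pi$, then $\overline\kappa\le\frac\pi2\rho^2$, and one hidden layer suffices for this bound.*

*(b) For fixed $\rho$ with $\rho^2<2/\pi$, both $\underline\kappa$ and $\overline\kappa$ tend to $\frac\pi2\rho^2$ as $R/r\to1$.*

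*(c) For fixed radii, as $\rho\to1$, both $\underline\kappa$ and $\overline\kappa$ equal*

$$\frac12\log_2\frac1{1-\rho}+O\Big(\log\log\frac1{1-\rho}\Big).$$

For the radii $1$ and $12$ used in [9] and $\epsilon=4$, the least instability lies between $0.67d$ and $0.84d$ for large $d$. On their linearly separable distribution it is zero. The upper bounds count every neuron, so the theorem also describes the smallest robust network. In the limit (b), no network of any depth improves on thresholding $\sum_{i\le k}|x_i|$.

**A failure is confined to no less than a whole class** If $\mathbf U_\epsilon(f_d)\le\kappa d$ with $\kappa<\underline\kappa$, then the robust accuracy of the worse class tends to zero. Hence, whenever the overall robust accuracy stays bounded away from zero, the robust accuracy discrepancy of [9] tends to $100\%$.

**Proof idea** Theorem 2.1 turns the network into a linear decision tree of depth about $\kappa d$, followed by a list of $O(d)$ tests. The resulting regions are convex. Each sign reveals little about the input, so the barycentres of these regions have relative norm at most about $\sqrt{2\kappa/\pi}$. Moving a point towards the barycentre of its region then imitates a radial contraction at that fraction of the cost, without changing the prediction. Radial expansion is harder, because it can leave the region. For nearby spheres, we show that the way back is spanned by few facet normals, which gives the same cost. The full proof is in Appendix B.

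## 4 Results for signal-directed and signal-orthogonal perturbations

On the spheres, the signal direction at $x$ is radial. We compare two subsets of the $\ell_2$-ball, and use each to define both $\mathbf U_\epsilon$ and $\mathbf R_\epsilon$.

**Threat models** Following [9], the *signal-directed* set is the segment $\{x+\beta x/\|x\|:|\beta|\le\epsilon\}$. The *signal-orthogonal* set is the geodesic ball of radius $\epsilon$ in the sphere through $x$. The latter perturbations preserve the norm, so they remove no information about the label.

**Theorem 4.1.** *Fix $0<r<R$ and $0<\rho<1$.*

*(a) Under signal-directed perturbations, for every $\delta>0$ there is $k$ such that, for all large $d$, a network of size $k$ has robust error at most $\delta$. If $\epsilon<r$, this network has $\mathbf U_\epsilon=0$.*

*(b) Under signal-orthogonal perturbations, $\underline\kappa\ge\rho^2/10$. The upper bounds on $\overline\kappa$ in Theorem 3.1 remain valid.*

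The experiments in [10] suggest that alignment hurts by creating unstable neurons. Theorem 4.1 shows that perfect alignment does not by itself require many of them, while label-preserving perturbations do. The proof is in Appendix B.5.

## 5 Conclusions

We have shown that the number of relaxed neurons has a lower limit set by the data, which width, depth and regularisation cannot overcome. On concentric spheres this limit is linear in the dimension, which confirms the intuition of [9].

Our results count neurons on fresh inputs, and the constants for the spheres are asymptotic in $d$. They do not bound the looseness that these neurons cause. The exact constant in Theorem 3.1 remains open for general radii, and for fixed $\rho^2\ge2/\pi$.

## A Proofs for general distributions

### A.1 Proof of Theorem 2.1

Fix a neuron $j$. For $s=\pm1$, let $A_s(\eta)$ be the set of $x$ such that $sh_j\le0$ somewhere on $\mathcal B_\eta(x)$. The sets $A_+(\eta)$ and $A_-(\eta)$ cover the space. Since balls are connected, $j$ is unstable exactly on $A_+(\epsilon)\cap A_-(\epsilon)$. This happens with probability

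$$p_j=\mu(A_+(\epsilon))+\mu(A_-(\epsilon))-1,$$

and $\sum_jp_j\le U$.

Choose $s_j$ to minimise $\mu(A_s(\epsilon-\tau))$, and write the minimum as $\Phi(-t_j)$ with $t_j\in[-\infty,\infty]$. Since $A_s(\epsilon-\tau)^\tau\subseteq A_s(\epsilon)$, isoperimetry gives $\mu(A_s(\epsilon))\ge\Phi(\lambda-t_j)$ for both signs. The covering property also gives $\mu(A_{-s_j}(\epsilon))\ge1-\Phi(-t_j)$. Therefore

$$p_j\ge\max\{W(t_j),\,2\Phi(\lambda-t_j)-1\}.\tag{1}$$

Let $E=\{j:t_j<t\}$. The function $W$ decreases on $[\lambda/2,\infty)$, and $W(\lambda/2)=2\Phi(\lambda/2)-1$. For $j\in E$, we get $p_j\ge W(t)$ from the first term in (1) if $t_j\ge\lambda/2$, and from the second term otherwise. Hence $|E|\le U/W(t)$.

Since $\Phi$ is log-concave, $W(t)/\Phi(-t)$ increases with $t$. For $j\notin E$, inequality (1) thus gives $\Phi(-t_j)\le p_j\Phi(-t)/W(t)$. The left side is the probability that $s_jh_j>0$ fails somewhere on $\mathcal B_{\epsilon-\tau}(x)$. A union bound completes the proof. $\square$

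### A.2 Proof of Corollary 2.2

Apply Theorem 2.1 with $t=\lambda/2$ to each class $y$, obtaining sets $E_y$ and signs $s_j^y$. Here $\Phi(-t)\le\frac12e^{-\lambda^2/8}=\delta/(2U)$, so $W(t)\ge1-\delta/U\ge1/2$. The instabilities of the two classes sum to at most $2U$. Hence $|E_+|+|E_-|\le2U+2$, and the failure probability, averaged over the classes, is at most $\delta$.

Go through the neurons in order. Keep those in $E_+\cup E_-$, and linearise each other neuron with its common sign while $s_j^+=s_j^-$. At the first neuron outside $E_+\cup E_-$ with $s_j^+\ne s_j^-$, stop and output $s_j^+$ times its pre-activation. If there is no such neuron, keep the original output.

Suppose that $f$ is robustly correct at $(x,y)$ and that the event of Theorem 2.1 holds. By induction, all computed pre-activations are unchanged on $\mathcal B_{\epsilon-\tau}(x)$. The new output therefore has sign $y$ on this ball. $\square$

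### A.3 Proof of Theorem 2.3

We use $\Phi(-t)\sim\phi(t)/t$ as $t\to\infty$. It implies $\Phi(\lambda-t)/\Phi(-t)\sim e^{\lambda t-\lambda^2/2}$. It also implies $t=\sqrt{2\log n}+o(1)$ whenever $n\Phi(-t)$ has a finite positive limit.

*Lower bound.* Apply Theorem 2.1 with $\tau=\epsilon$ and $\Phi(-t)=1/M$. If $\mathbf U_\epsilon(f)\le\delta MW(t)$, then $f$ agrees with a network of size at most $\delta M$ with probability at least $1-\delta$. So every hard $f$ satisfies

$$\mathbf U_\epsilon(f)>\delta MW(t)\sim\delta\, e^{\lambda\sqrt{2\log M}-\lambda^2/2}.$$

*Upper bound.* By scaling, assume $\sigma=1$. Let $n=\lceil M\log^3M\rceil$ and $\mu=\mathcal N(0,I_n)$. Choose $t$ with $\Phi(t)^n=1/2$, and put $f(x)=\sum_{i\le n}\mathrm{ReLU}(x_i-t)$. Then $n\Phi(-t)\to\log2$ and $t=\sqrt{2\log M}+o(1)$. Hence $\mathbf U_\epsilon(f)\le n\Phi(\lambda-t)$ satisfies the claimed bound.

It remains to show that $f$ is hard. Let $Y=\mathbf 1\{f>0\}$, which has mean $1/2$, and let

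$$H(x)=\min\{1,\,t^2(\max_ix_i-t)_+\}.$$

Then $\mathbb P[H\ne Y]\le n\phi(t)/t^2\to0$. A network of size less than $M$ depends on $x$ only through $Px$, for an orthogonal projection $P$ of rank at most $M$. The index $I$ of the largest coordinate is uniform, so the Gaussian Poincaré inequality [4] and Jensen's inequality give

$$\operatorname{Var}\big(\mathbb E[H\mid Px]\big)\le\mathbb E\|P\nabla H\|^2\le t^4\,\mathbb E\|Pe_I\|^2\le t^4M/n\to0.$$

Thus $\mathbb E[Y\mid Px]\to1/2$ in $L^1$, uniformly in $P$. Every function of $Px$ therefore disagrees with $Y$ with probability at least $1/2-o(1)>\delta$. $\square$

## B Proofs for concentric spheres

Throughout, $g\sim\mathcal N(0,I_d/d)$ and $u=g/\|g\|$. We write "w.h.p." for "with probability tending to one".

In the lower bounds, we fix $\kappa>0$ and a sequence $f_d$ as in the definition of $\underline\kappa$. We also fix $\epsilon'\in(0,\epsilon)$ and put $n=(2\kappa+1)d$.

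### B.1 From networks to convex pieces

A *linear decision tree* is a binary tree whose nodes test the sign of an affine function.

**Lemma B.1.** *For $\ell_2$-balls or geodesic balls, and for large $d$, there is a classifier $F:\mathbb R^d\to\{\pm1\}$ with the following properties.*

1. *W.h.p., $F=+1$ on $\mathcal B_{\epsilon'}(Ru)$ and $F=-1$ on $\mathcal B_{\epsilon'}(ru)$. For $\ell_2$-balls, this also holds with $g$ in place of $u$.*
2. *A linear decision tree of depth at most $k=(\kappa+o(1))d$ partitions $\mathbb R^d$ into* cells. *The cell of a point depends only on its projection onto a subspace $V$ of dimension at most $k$.*
3. *Each cell is partitioned into at most $n$* pieces, *on which $F$ is constant. Each piece is defined by at most $n$ strict or non-strict linear inequalities.*
4. *$F$ depends only on the projection onto a subspace $V'$ of dimension at most $(2\kappa+o(1))d$.*

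*Proof.* Let $\tau=(\epsilon-\epsilon')/2$, and apply Theorem 2.1 with $t=\lambda/2$ to each class. Now $\lambda$ is of order $\sqrt d$, so the failure probabilities vanish and $|E_+|+|E_-|\le(2\kappa+o(1))d$. Let $K=E_+\cap E_-$. Then $|K|\le(\kappa+o(1))d$.

The robustly classified points of class $y$ have probability bounded away from zero. By isoperimetry, a point of class $y$ lies within $\tau$ of one of them w.h.p. So its $(\epsilon-\tau)$-ball lies w.h.p. in

$$G_y=\{z:\ yf(z)>0\text{ and }s_j^yh_j(z)>0\text{ for all }j\notin E_y\}.$$

Define $F(z)$ by evaluating the neurons in order, writing $\tilde h_j$ for the computed pre-activations.

- If $j\in K$, apply the ReLU.
- If $j\in E_{-y}\setminus E_y$ for some $y$, test whether $s_j^y\tilde h_j(z)>0$. If so, linearise with sign $s_j^y$. Otherwise, stop and return $-y$.
- If $j\notin E_+\cup E_-$ and $s_j^+=s_j^-$, linearise with this sign.
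- If $j\notin E_+\cup E_-$ and $s_j^+\ne s_j^-$, stop. Return $+1$ if $s_j^+\tilde h_j(z)>0$, and $-1$ otherwise.

If the output is reached, return $+1$ when it is positive and $-1$ otherwise.

For $z\in G_y$, induction shows that $\tilde h_j(z)=h_j(z)$ until the procedure stops, and each way of stopping returns $y$. This proves property 1 for $u$. The statement for $g$ follows because $\|g\|\to1$ in probability.

The signs used for linearisation do not depend on $z$. After substitution, each $\tilde h_j$ is therefore one fixed affine function of $z$ and of the earlier $\mathrm{ReLU}(\tilde h_i)$ with $i\in K$. Here we discard any neurons after a stop of the fourth kind. Testing the neurons of $K$ in order gives the tree, and their input weight vectors span $V$.

On a cell, every $\tilde h_j$ is affine. Split the cell according to where the procedure stops and what it returns. This gives at most $|E_+\triangle E_-|+2\le n$ pieces, each defined by at most $|E_+\cup E_-|+1\le n$ inequalities. Finally, $V'$ is spanned by the input weight vectors of the neurons in $E_+\cup E_-$ and of the last test. $\square$

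**Lemma B.2.** *Let $A$ be an invertible matrix, $C$ the piece containing $Ag$, and $m=\mathbb E[g\mid C]$. Uniformly in $A$,*

$$\mathbb E\|m\|^2\le b_\kappa^2+o(1),\qquad b_\kappa^2:=\min\{2\kappa/\pi,\ 1-4^{-\kappa}\}.$$

*Proof.* Reveal the tests of the tree one at a time, and then reveal the piece. The conditional means of $g$ form a martingale from $0$ to $m$, so $\mathbb E\|m\|^2$ is the sum of the expected squared increments.

Before each step, $g$ is conditioned on a convex set, so its law is $d^{-1/2}$-isoperimetric. By Lemma C.1, each test contributes at most $2/(\pi d)$ and the last step at most $2\log(n)/d$. This gives the first bound.

There are at most $n2^k$ pieces. By (4) in Appendix C,

$$1-\mathbb E\|m\|^2=\mathbb E\|g-m\|^2\ge(n2^k)^{-2/d}=4^{-\kappa}-o(1).\qquad\square$$

### B.2 Lower bounds for all radii

**Proposition B.3.** *With $a_\kappa=\min\{1,\sqrt\kappa\}$, we have $1/a_\kappa+1/b_\kappa\le2/\rho$.*

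*Proof.* Let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. Fix $\epsilon''\in(0,\epsilon')$ and set

$$s=\max\{r,\ R-\epsilon''/a_\kappa\},\qquad z=sPg+RQg.$$

W.h.p. $\|Pg\|\le a_\kappa+o(1)$, so $\|z-Rg\|\le\epsilon'$. Hence the piece $C$ containing $z$ has label $+1$ w.h.p.

Let $m=\mathbb E[g\mid C]$ and $m'=\mathbb E[Qg\mid Pg,C]$. Given $Pg$, the cell is fixed and $C$ takes at most $n$ values. Since $Qg$ is independent of $Pg$, Lemma C.1(ii) gives $\mathbb E\|m'\|^2\le2\log(n)/d$. The same bound holds for $Qm=\mathbb E[m'\mid C]$.

The closure $\overline C$ is convex. It therefore contains the three points

$$z,\qquad\mathbb E[z\mid Pg,C]=sPg+Rm',\qquad\mathbb E[z\mid C]=sPm+RQm.$$

Combine them with the non-negative weights $r/R$, $r/s-r/R$ and $1-r/s$. The result is $rg+(s-r)Pm+e$, where $\|e\|\le R\|m'\|+R\|Qm\|\to0$ in probability.

W.h.p., $rg$ is at distance at least $\epsilon'$ from every piece labelled $+1$. Thus $\epsilon'\le(s-r)\|m\|+o(1)$ w.h.p., and Lemma B.2 gives $\epsilon'\le(s-r)b_\kappa$. In particular $s>r$, so

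$$\epsilon''/a_\kappa+\epsilon'/b_\kappa\le R-r.$$

Now let $\epsilon'$ and $\epsilon''$ tend to $\epsilon$. $\square$

Using $a_\kappa\le\sqrt\kappa$ and $b_\kappa\le\sqrt{2\kappa/\pi}$ gives the lower bound in Theorem 3.1(a). Using $a_\kappa\le1$ instead gives $1-4^{-\kappa}\ge\rho^2/(2-\rho)^2$. Hence

$$\kappa\ge\frac12\log_2\frac{(2-\rho)^2}{4(1-\rho)}\ge\frac12\log_2\frac1{1-\rho}-1,$$

which is the lower bound in Theorem 3.1(c).

### B.3 The sharp constant for nearby spheres

**Proposition B.4.** *For every $\alpha>0$ there is $\eta>0$, depending only on $\alpha$, such that if $R/r\le1+\eta$ and $\kappa\le2$, then $\rho\le\sqrt{2\kappa/\pi}+2\alpha$.*

Since $\frac\pi2\rho^2<2$, this gives the lower bound in Theorem 3.1(b).

*Proof.* Choose $\theta\in(0,1/2)$, and then $\eta>0$, so that

$$\theta\log(5e/\theta)\le\alpha^2/16,\qquad(4e\eta^2/\theta)^{\theta/2}\le2^{-9}.$$

In particular $\sqrt\theta\le\alpha/2$. Write $v=\sqrt{2\kappa/\pi}$, and note that $n\le5d$.

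*Step 1: a scale at which the label changes.* For $s\in[r,R]$, call a piece $C$ *$s$-regular* if $\mathbb P[sg\in C]>0$ and $\|\mathbb E[g\mid sg\in C]\|\le v+\alpha$. By Lemma B.2 and Markov's inequality, for large $d$ the point $sg$ lies in an $s$-regular piece with probability at least $2p$. Here $p>0$ does not depend on $s$ or $d$.

Assign to each $s$ a label whose $s$-regular pieces have total probability at least $p$. By property 1, the scale $r$ gets label $-1$ and the scale $R$ gets label $+1$. On the grid of mesh $(R-r)/d$, there are therefore consecutive scales $s_-<s_+$ with labels $-1$ and $+1$.

*Step 2: contraction.* With probability at least $p$, the point $s_+g$ lies in an $s_+$-regular piece $C$ labelled $+1$. Let $m=\mathbb E[g\mid s_+g\in C]$. Then $s_+m\in\overline C$, so by convexity $rg+(s_+-r)m\in\overline C$. Property 1 gives

$$\epsilon'\le(s_+-r)(v+\alpha).\tag{2}$$

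*Step 3: two likely events.* From now on, rescale all pieces by $1/s_-$. Regularity refers to the scale $s_-$.

Let $\ell=\lceil\theta d\rceil$. Consider the affine subspaces obtained by choosing a piece and making $\ell$ of its inequalities tight, with linearly independent normals. There are at most $n2^k2^n\le2^{8d}$ of them for large $d$. The projection of $g$ onto an $\ell$-dimensional subspace has density at most $(d/2\pi)^{\ell/2}$, and the unit $\ell$-ball has volume at most $(2\pi e/\ell)^{\ell/2}$. So $g$ lies within $2\eta$ of a given one of these affine subspaces with probability at most

$$(4e\eta^2d/\ell)^{\ell/2}\le2^{-9d}.$$

Hence, w.h.p.:

> **(E1)** At every point within $2\eta$ of $g$, the tight inequalities of any one piece have normals of rank less than $\theta d$.

Next, fix a regular piece $C$ and a subspace $\Lambda$ spanned by at most $\theta d$ of its normals. There are at most $(5e/\theta)^{\theta d}\le e^{\alpha^2d/16}$ such subspaces. Conditioned on $g\in C$, the variance bound in Lemma C.1(i) gives

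$$\mathbb E\big[\|P_\Lambda g\|\,\big|\,g\in C\big]\le v+\alpha+\sqrt\theta\le v+3\alpha/2.$$

By the tail bound in the same lemma, $\|P_\Lambda g\|>v+2\alpha$ has conditional probability at most $e^{-\alpha^2d/8}$. Take a union bound over $\Lambda$ and average over $C$. Then, w.h.p.:

> **(E2)** If the piece containing $g$ is regular, then $\|P_\Lambda g\|\le v+2\alpha$ for every $\Lambda$ spanned by at most $\theta d$ of its normals.

*Step 4: expansion.* With probability at least $p-o(1)$, all of the following hold: $g$ lies in a regular piece $C$ labelled $-1$, $\|g\|\le2$, and (E1), (E2) and the event in property 1 occur. Fix such a $g$.

Let $t=R/s_-\le1+\eta$, and let $z$ be the nearest point to $tg$ in the polyhedron $\overline C$. Property 1 gives $s_-\|tg-z\|\ge\epsilon'$. Projection onto $\overline C$ is $1$-Lipschitz and fixes $g$, so $\|z-g\|\le2\eta$.

The unit vector $\nu=(tg-z)/\|tg-z\|$ is a combination of the normals that are tight at $z$. By (E1) and (E2), $\langle\nu,g\rangle\le v+2\alpha$. Also $\langle\nu,g-z\rangle\le0$, because $g\in\overline C$. Therefore

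$$\epsilon'\le s_-\langle\nu,tg-z\rangle\le s_-(t-1)\langle\nu,g\rangle\le(R-s_-)(v+2\alpha).\tag{3}$$

Adding (2) and (3) gives $2\epsilon'\le(1+1/d)(R-r)(v+2\alpha)$. Let $d\to\infty$, and then $\epsilon'\to\epsilon$. $\square$

### B.4 Upper bounds

Let $c=(r+R)/2$. An absolute value costs one neuron, since $|z|=2\,\mathrm{ReLU}(z)-z$.

**Parts (a) and (b)** Take $\kappa$ with $\frac\pi2\rho^2<\kappa<1$, and let $k=\lfloor\kappa d\rfloor$. Define

$$f(x)=\frac1{\sqrt k}\sum_{i\le k}|x_i|-c\sqrt{2\kappa/\pi}.$$

This network has size $k$ and is $1$-Lipschitz. By the law of large numbers, $yf(x)\to\frac{R-r}2\sqrt{2\kappa/\pi}>\epsilon$ in probability. Hence $\mathbf R_\epsilon(f)\to0$. The skip connection can be replaced by one neuron with a large bias, which is always stable.

**Part (c)** We use the folding approximation of the square due to Yarotsky [21]. Put $\zeta=(1-\rho)(1-r^2/R^2)$, $a=\sqrt{2\log(8/\zeta)}$ and $A=aR/\sqrt d$. Let $L$ be the least integer with $a^24^{-L}<\zeta/2$.

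For a scalar $z$, define $t_0=|z|$ and $t_j=|t_{j-1}-A2^{-j}|$. By telescoping,

$$\psi(z):=\sum_{j=1}^L\big(2A2^{-j}t_{j-1}-A^24^{-j}\big)=z^2-t_L^2.$$

The function $\psi$ uses $L$ neurons. If $|z|\le A$, then $t_L\le A2^{-L}$. If $|z|\ge A$, then $t_L=|z|-A+A2^{-L}$, so $\psi$ increases with $|z|$. Hence $\Psi(z)=\sum_i\psi(z_i)$ satisfies

$$\|\Pi z\|^2-R^2a^24^{-L}\le\Psi(z)\le\|z\|^2,$$

where $\Pi$ is the projection onto $[-A,A]^d$.

For $G\sim\mathcal N(0,1)$, we have $\mathbb E(G^2-a^2)_+\le2e^{-a^2/2}=\zeta/4$. The law of large numbers then gives $\|\Pi(Ru)\|\ge R(1-\zeta/4)$ w.h.p. Since $\Pi$ is $1$-Lipschitz, on $\mathcal B_\epsilon(Ru)$ we get

$$\Psi\ge(R-\epsilon)^2-R^2\zeta/2-R^2a^24^{-L}>(R-\epsilon)^2-R^2\zeta=(r+\epsilon)^2.$$

On $\mathcal B_\epsilon(ru)$, we have $\Psi\le(r+\epsilon)^2$. Subtracting a threshold between the two bounds gives vanishing robust error with $Ld$ neurons. Thus

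$$\overline\kappa\le L\le\frac12\log_2\frac{4\log(8/\zeta)}\zeta+1.$$

This completes the proof of Theorem 3.1. $\square$

### B.5 Proof of Theorem 4.1

(a) Let $S(x)=\sqrt{\pi d/2}\;k^{-1}\sum_{i\le k}|x_i|$ and $f=S-c$, so that $f(tu)=|t|S(u)-c$. As $d\to\infty$, $S(u)$ converges in law to an average of $k$ independent, identically distributed variables of mean one. Since $r+\epsilon<c<R-\epsilon$, we can choose $k$ such that, for all large $d$,

$$\mathbb P\big[(r+\epsilon)S(u)<c<(R-\epsilon)S(u)\big]\ge1-\delta.$$

On this event, both radial segments are classified correctly. If $\epsilon<r$, no segment contains the origin. Then, almost surely, no coordinate vanishes on the segment, and $\mathbf U_\epsilon(f)=0$.

(b) Geodesic balls lie inside $\ell_2$-balls of the same radius, so the upper bounds carry over.

For the lower bound we may assume $\kappa<1/2$. Apply Lemma B.1 with geodesic balls. Write $u=p\sin\omega+q\cos\omega$, with unit vectors $p\in V'$ and $q\perp V'$ and with $\omega\in[0,\pi/2]$. W.h.p., $\sin^2\omega\le2\kappa+o(1)$.

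Define $\omega'\in[0,\omega]$ by $R\sin\omega'=r\sin\omega$, and let $u'=p\sin\omega'+q\cos\omega'$. The points $Ru'$ and $ru$ have the same projection onto $V'$. Hence $F(Ru')=-1$ w.h.p., and so $Ru'\notin\mathcal B_{\epsilon'}(Ru)$ w.h.p. On this event,

$$\epsilon'<R(\omega-\omega')\le R\,\frac{\sin\omega-\sin\omega'}{\cos\omega}=(R-r)\tan\omega.$$

Letting $d\to\infty$ and $\epsilon'\to\epsilon$ gives $\rho^2/4\le2\kappa/(1-2\kappa)$. Therefore $\kappa\ge\rho^2/(8+2\rho^2)\ge\rho^2/10$. $\square$

## C Auxiliary lemmas

### C.1 Published results

We use that the following measures are $\sigma$-isoperimetric.

- The Gaussian $\mathcal N(0,\sigma^2I)$, by the Gaussian isoperimetric inequality [4].
- The same Gaussian conditioned on a convex set of positive measure, because it is a $1$-Lipschitz image of the Gaussian [6].
- The uniform measure on a sphere of radius $R$ in $\mathbb R^d$, for $d\ge3$, with $\sigma=R/\sqrt{d-2}$. This holds for geodesic distance [2], and hence for Euclidean distance.

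We also use Shannon's rate–distortion bound [7]. If $g\sim\mathcal N(0,I_d/d)$ and $q(g)$ takes at most $M$ values, then

$$\mathbb E\|g-q(g)\|^2\ge M^{-2/d}.\tag{4}$$

### C.2 Conditional means under isoperimetry

**Lemma C.1.** *Let $x$ have a $\sigma$-isoperimetric law on a Euclidean space, and let $J$ be a function of $x$.*

*(i) If $H$ is $1$-Lipschitz, then $\mathbb Ee^{\beta(H(x)-\mathbb EH(x))}\le e^{\beta^2\sigma^2/2}$ for all $\beta$. Consequently $\operatorname{Var}H(x)\le\sigma^2$, and $\mathbb P[H(x)\ge\mathbb EH(x)+t]\le e^{-t^2/(2\sigma^2)}$ for $t\ge0$.*

*(ii) If $J$ takes at most $n$ values, then $\mathbb E\|\mathbb E[x\mid J]-\mathbb Ex\|^2\le2\sigma^2\log n$.*

*(iii) If $J\in\{0,1\}$, then $\mathbb E\|\mathbb E[x\mid J]-\mathbb Ex\|^2\le2\sigma^2/\pi$.*

*Proof.* Let $T(a)=\inf\{t:\mathbb P[H(x)\le t]\ge\Phi(a)\}$. Then $T$ is non-decreasing, and $H(x)$ has the law of $T(G)$ for $G\sim\mathcal N(0,1)$. Isoperimetry, applied to $\{H\le T(a)\}$, shows that $T$ is $\sigma$-Lipschitz. So (i) follows from Gaussian concentration [4].

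For (ii), suppose that a value of $J$ has probability $p$ and shifts the mean by a vector of length $\Delta$. Apply (i) to the coordinate along this vector. Jensen's inequality gives $pe^{\beta\Delta}\le e^{\beta^2\sigma^2/2}$ for all $\beta$, so $\Delta^2\le2\sigma^2\log(1/p)$. Now average over $J$, whose entropy is at most $\log n$.

For (iii), let $p=\mathbb P[J=1]=\Phi(-t)\in(0,1)$. The quantity to bound equals $\|\operatorname{Cov}(x,J)\|^2/(p(1-p))$. Let $H$ be the coordinate along $\operatorname{Cov}(x,J)$. Then

$$\operatorname{Cov}(H(x),J)\le\operatorname{Cov}(T(G),\mathbf 1\{G>t\})\le\operatorname{Cov}(\sigma G,\mathbf 1\{G>t\})=\sigma\phi(t).$$

The first inequality holds because the upper tail maximises the covariance among events of probability $p$. The second holds because $a\mapsto\sigma a-T(a)$ is non-decreasing.

It remains to check the classical inequality $D(p):=\frac2\pi p(1-p)-\phi(t)^2\ge0$, which is also used in [14]. We have $D''(p)=2-4/\pi-2t^2$. So $D$ is convex on an interval around $1/2$ and concave on either side of that interval. Since $D(1/2)=D'(1/2)=0$, it is non-negative on the middle interval. Since $D(0)=D(1)=0$, concavity gives the same on the two outer intervals. $\square$
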